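# Minimal Pairs in the Embedding Space of Set Optimization and Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of finding an inclusion-minimal pair of bounded closed convex sets in a given class of the Rådström–Hörmander embedding space is studied. For a Hausdorff locally convex space that is quasi-complete or metrizable, every class contains a minimal pair if and only if the space is semi-reflexive. In particular, every nonreflexive Banach space has a class with no minimal pair. It is also proved that a normed space is reflexive if and only if, for every solid pointed closed convex cone, every class modulo that cone contains a minimal pair.

## 1 Introduction

Embeddings of convex sets into vector spaces have been studied for more than seventy years, see [3, 7, 11, 12]. Kuroiwa [9] based a duality theory for set optimization on such an embedding: a problem with compact convex values becomes a vector problem in a space $\mathcal V$ whose points are equivalence classes of pairs of sets. To return from a point $V\in\mathcal V$ to sets, one has to choose a pair in $V$, and these pairs can be arbitrarily large. The choice is itself a set optimization problem:

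$$
(\mathrm{SP}_V)\qquad \text{Minimize}\quad C\times D\qquad\text{subject to}\quad (C,D)\in V,
$$

where sets are compared by inclusion. Its minimal solutions are called minimal pairs, see [1, 2, 3, 11]. For compact convex sets they always exist [10].

However, compactness is a severe restriction in infinite dimensions, and the embedding is available for all bounded closed convex sets. For these sets, Grzybowski and Urbański [4] proved in 1997 that every class contains a minimal pair when the space is reflexive, and they gave a nonreflexive Banach space where this fails. As far as we know, it has remained undecided whether reflexivity is necessary, even for $\ell^1$.

The known counterexample depends on $c_0$. In the form in which we know it, it is the class of $(A,-A)$ with $A=\{x\in c_0\mid 0\le x_n\le1\}$. The difference of the two support functions is then a linear functional that lies in the bidual but not in the space. A separable Banach space has a functional of this kind only if it contains $c_0$, see [6, 13]. So spaces such as $\ell^1$, $L^1$ and James' space require a different mechanism.

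We prove the converse of the existence theorem of [4]:

> *A Hausdorff locally convex space that is quasi-complete or metrizable is semi-reflexive if and only if every class of pairs of bounded closed convex sets contains a minimal pair.*

The idea is as follows. We construct a class that forces the second set of each of its pairs to have infinitely many edges, of infinite total length. Such edges cannot lie on the boundary of a bounded convex set in a plane, but they can be arranged around a paraboloid in three dimensions. We take the third direction from the bidual, so that it can only be approximated in the space. Every pair in the class can then be cut by a large family of half-spaces. A minimal pair admits no such cut, and this forces the edges into a plane.

Cutting by half-spaces is a standard method of reducing pairs [11]. Our edge condition is related to the Shephard–Weil criterion for polytopal summands [15, Theorem 3.2.11], and the sequence taken from a set that is not weakly compact is of the type used by James [8]. The new ingredient is the class constructed in Section 3.

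The paper is arranged as follows. Section 2 contains definitions and elementary facts. In Section 3 we prove a feasibility theorem and a nonexistence theorem for the class just described. In Section 4 we characterize weak compactness and reflexivity, and we give a version for solid pointed ordering cones, which are the cones used in [9].

## 2 Set Optimization of Representing Pairs

Let $Z$ be a real Hausdorff locally convex space with dual $Z^*$. Let $\mathcal B(Z)$ be the family of nonempty bounded closed convex subsets of $Z$, and put
$$
h_A(u)=\sup_{z\in A}\langle u,z\rangle\qquad (A\in\mathcal B(Z),\ u\in Z^*).
$$
We use the classical correspondence [7]: *the map $A\mapsto h_A$ is a bijection from $\mathcal B(Z)$ onto the finite, weak\* lower semicontinuous, sublinear functions on $Z^*$, and $A\subset B$ if and only if $h_A\le h_B$.* Other standard facts about locally convex spaces can be found in [14].

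Let $L\subset Z$ be a closed convex cone, with polar $L^\circ=\{u\in Z^*\mid \langle u,z\rangle\le0\text{ for all }z\in L\}$. We use the relation of [9], with closures added because our sets need not be compact:
$$
(A,B)\sim_L(C,D)\iff \operatorname{cl}(A+D+L)=\operatorname{cl}(B+C+L).
$$
By separation, this is equivalent to
$$
h_A-h_B=h_C-h_D\quad\text{on }L^\circ. \tag{2.1}
$$
Let $\mathcal V_L=\mathcal B(Z)^2/\!\sim_L$, and let $\varphi(A)\in\mathcal V_L$ be the class of $(A,\{0\})$. For $L=\{0\}$ we write $\sim$ and $\mathcal V$. This is the Rådström–Hörmander space, and (2.1) is then required on all of $Z^*$.

**Definition 2.1** Let $V\in\mathcal V_L$. A pair $(C,D)\in\mathcal B(Z)^2$ is called

(i) a *feasible solution* of $(\mathrm{SP}_V)$ if $(C,D)\in V$;

(ii) a *minimal solution* of $(\mathrm{SP}_V)$, or a *minimal pair* in $V$, if it is feasible and every feasible $(C',D')$ with $C'\subset C$ and $D'\subset D$ equals $(C,D)$.

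The following is the existence argument of [4, 10].

**Proposition 2.1** *Let $(A,B)\in V\in\mathcal V_L$, where $A$ and $B$ are weakly compact. Then $V$ contains a minimal pair $(C,D)$ with $C\subset A$ and $D\subset B$.*

*Proof.* Take a chain of feasible pairs $(C_\iota,D_\iota)$ contained in $(A,B)$. For $u\in Z^*$ put $m=\inf_\iota h_{D_\iota}(u)$. The sets $\{z\in D_\iota\mid\langle u,z\rangle\ge m\}$ are nonempty, weakly compact and nested. Hence $\bigcap_\iota D_\iota$ is nonempty and has support function $\inf_\iota h_{D_\iota}$. The same holds for the $C_\iota$. By (2.1), the pair of intersections is feasible, so Zorn's lemma applies. ∎

The next lemma is Lagrange duality for one linear constraint.

**Lemma 2.1** *Let $D\in\mathcal B(Z)$, $v\in Z^*$ and $\alpha<h_D(v)$. Put $D'=\{z\in D\mid\langle v,z\rangle\ge\alpha\}$. Then*
$$
h_{D'}(u)=\inf_{\lambda\ge0}\{h_D(u+\lambda v)-\lambda\alpha\}\qquad(u\in Z^*).
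$$

*Proof.* The inequality $\le$ is clear. Put $m=h_{D'}(u)$. The planar convex set $\{(\langle u,z\rangle,\langle v,z\rangle)\mid z\in D\}$ does not meet $(m,\infty)\times(\alpha,\infty)$. So there are $\lambda_0,\lambda_1\ge0$, not both zero, with
$$h_D(\lambda_0u+\lambda_1v)\le\lambda_0m+\lambda_1\alpha.$$
Since $\alpha<h_D(v)$, we have $\lambda_0>0$. Division by $\lambda_0$ gives the reverse inequality. ∎

**Lemma 2.2** *Let $g:\mathbb R\to\mathbb R$ be continuous. Suppose that each $\tau\in\mathbb R$ has a neighborhood on which $g$ has a convex minorant equal to $g$ at $\tau$. Then $g$ is convex.*

*Proof.* The minorants may be taken affine. If $g$ is not convex, then after subtracting an affine function, $g$ vanishes at the ends of a compact interval and has a positive maximum on it. Let $\tau_0$ be the leftmost maximizer. The affine minorant at $\tau_0$ has a local maximum there, so it is constant. Hence all points near $\tau_0$ are maximizers, a contradiction. ∎

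## 3 Feasibility Theorem and Nonexistence Theorem

In this section $L=\{0\}$. We assume that vectors $e_1,e_2,e_3\in Z$, a bounded sequence $(x_k)_{k\ge1}$ in $Z$, and functionals $q_1,q_2,q_3,w\in Z^*$ satisfy the following.

**(A1)** $\langle q_j,e_j\rangle=1$, $\langle q_j,e_l\rangle=0$ for $l\ne j$, and $\langle q_j,x_k\rangle=0$ for all $j,k$.

**(A2)** $\langle w,e_j\rangle=0$ and $\langle w,x_k\rangle=1$ for all $j,k$.

**(A3)** Every $z\in Z$ annihilated by the subspace
$$
N=\Bigl\{u\in Z^*\Bigm| \langle u,e_j\rangle=0\ (j=1,2,3),\ \ \sup_k\,k\,|\langle u,x_k\rangle|<\infty\Bigr\}
$$
satisfies $\langle w,z\rangle=0$.

For example, in $\ell^1$ one can take the unit vector basis as $e_1,e_2,e_3,x_1,x_2,\dots$, and $w=(0,0,0,1,1,\dots)$. The general case is treated in Lemma 4.1.

First we define functions on $Z^*$:
$$
\rho(u)=\langle u,e_1\rangle,\qquad r(u)=\langle u,e_2\rangle,
$$
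$$
a(u)=\sup_k\Bigl\langle u,\,x_k-\frac{e_3}{k}\Bigr\rangle,\qquad
b(u)=\sup_k\Bigl\langle u,\,-x_k-\frac{e_3}{k}\Bigr\rangle .
$$
The functions $a$ and $b$ are finite, sublinear and weak\* lower semicontinuous. We have $a(u)+b(u)\ge-2\langle u,e_3\rangle/k$ for every $k$, so
$$
a+b\ge0. \tag{3.1}
$$
If $u\in N$ and $s\ge\sup_k k|\langle u,x_k\rangle|$, then $a$ and $b$ are both nonpositive at $u+sq_3$. By (3.1),
$$
a(u+sq_3)=b(u+sq_3)=0. \tag{3.2}
$$
The absolute values of $\rho,r,a,b$ are bounded by the seminorm
$$
\mu(u)=\sum_{j=1}^3|\langle u,e_j\rangle|+\sup_k|\langle u,x_k\rangle| .
$$

Next we choose points $c_i=(p_i,t_i)\in(0,1]^2$ and numbers $\eta_i\in(0,1)$, $i=1,2,\dots$, such that
$$
\sum_i\eta_i=\infty,\qquad |c_i-c_j|\ge3\max\{\eta_i,\eta_j\}\quad(i\ne j), \tag{3.3}
$$
where $|\cdot|$ is the Euclidean norm. For each $n\ge1$ put $m=2^{n+2}$. Take a group of $m$ points with ordinates $1/m,2/m,\dots,1$ and with distinct abscissae in $[2^{-n},\frac32\,2^{-n}]$, and give each of them the number $\eta=1/(3m)$. Each point of this group has distance at least $1/m$ from the other points of the group and from all later groups. Each group contributes $1/3$ to $\sum_i\eta_i$. Thus (3.3) holds.

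The $p_i$ are distinct, and each is isolated from the others. So we can choose $\delta_i>0$ with $\sum_i\delta_i\le1$ such that the intervals $[p_i-\delta_i,p_i+\delta_i]$ are pairwise disjoint. Put
$$
\ell_i=r-p_i\rho,\qquad
\gamma_i=\max\{a-t_i\rho,\ b+t_i\rho\}-\eta_i\rho,\qquad
U_i=\{u\in Z^*\mid\gamma_i(u)<0\}.
$$
Each $\gamma_i$ is sublinear and weak\* lower semicontinuous, and is unchanged by translation along $q_2$. The set $U_i$ is convex and meets every line in an open interval, possibly empty. By (3.1),
$$
\gamma_i\ge-\eta_i\rho, \tag{3.4}
$$
so $\rho>0$ on $U_i$.

Finally we define
$$
f=\sum_{i=1}^\infty\max\{\delta_i\gamma_i,\ -\eta_i|\ell_i|\}
=\sum_{i=1}^\infty\delta_i\gamma_i+\sum_{i=1}^\infty\beta_i,
\qquad
\beta_i=\max\{0,\ -\delta_i\gamma_i-\eta_i|\ell_i|\}. \tag{3.5}
$$

**Lemma 3.1** *The following hold.*

(i) *The function $f$ is positively homogeneous, continuous on every line, and weak\* lower semicontinuous. Moreover $|f|\le4\mu$.*

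(ii) *If $\beta_i(u)>0$, then $u\in U_i$ and $\beta_j(u)=0$ for all $j\ne i$.*

*Proof.* We have $|\gamma_i|\le3\mu$, and (3.4) gives $0\le\beta_i\le\delta_i\mu$. Hence the series in (3.5) converge uniformly on every segment, and $|f|\le4\mu$. Positive homogeneity is clear. The functions
$$
\max\{\delta_i\gamma_i,\ -\eta_i|\ell_i|\}+\delta_i\eta_i\rho
$$
are weak\* lower semicontinuous, and they are nonnegative by (3.4). So their sum is weak\* lower semicontinuous. It differs from $f$ by a multiple of $\rho$, which proves (i).

If $\beta_i(u)>0$, then $\gamma_i(u)<0$ and $\rho(u)>0$. By (3.4), $\eta_i|\ell_i(u)|<\delta_i\eta_i\rho(u)$, that is, $|r(u)/\rho(u)-p_i|<\delta_i$. This can hold for only one $i$. ∎

The next theorem determines which sets can be paired so as to represent $f$. We write $h'(u;y)$ for the one-sided directional derivative of a convex function $h$.

**Theorem 3.1** (Feasibility Theorem) *Let $h$ be a finite sublinear function on $Z^*$. The following are equivalent:*

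a) *$h+f$ is convex;*

b) *for every $i$ and every $u\in U_i$ with $\ell_i(u)=0$,*
$$h'(u;q_2)+h'(u;-q_2)\ge2\eta_i;$$

c) *for every $i$, the function $h-\eta_i|\ell_i|$ is convex on $U_i$.*

*Proof.* a) ⇒ b). Let $u\in U_i$ and $\ell_i(u)=0$. Along $u+\tau q_2$, all the $\gamma_j$ are constant and $\ell_i=\tau$. For small $|\tau|$ we have
$$\beta_i(u+\tau q_2)=-\delta_i\gamma_i(u)-\eta_i|\tau|>0,$$
and the other $\beta_j$ vanish by Lemma 3.1(ii). Therefore $f(u+\tau q_2)=f(u)-\eta_i|\tau|$ for small $|\tau|$. Convexity of $h+f$ gives b).

b) ⇒ c). Consider a line meeting $U_i$. If $\ell_i$ does not change sign on its intersection with $U_i$, then $|\ell_i|$ is affine there and there is nothing to prove. Otherwise the line can be written as $u+\tau(y+q_2)$, $\tau\in\mathbb R$, with $u\in U_i$ and $\ell_i(u)=\ell_i(y)=0$.

Put $u_\sigma=u+\sigma y$. The convex function $\sigma\mapsto h(u_\sigma)$ is differentiable outside a countable set. Choose a point $\sigma$ of differentiability so small that $u_\sigma\in U_i$. The function $H=h'(u_\sigma;\cdot)$ is sublinear and satisfies $H(y)+H(-y)=0$. Adding the inequalities
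$$
H(q_2)\le H(y+q_2)+H(-y),\qquad H(-q_2)\le H(-y-q_2)+H(y)
$$
and using b), we obtain $H(y+q_2)+H(-y-q_2)\ge2\eta_i$.

Consequently the function
$$
\tau\longmapsto h\bigl(u_\sigma+\tau(y+q_2)\bigr)-\eta_i|\tau|
$$
is convex: it is convex on both half-lines, and its right derivative at $0$ is at least its left derivative. Let $\sigma\to0$ through such points. Since $h$ is continuous on finite-dimensional subspaces, $h-\eta_i|\ell_i|$ is convex on the given line.

c) ⇒ a). Fix $u\in Z^*$. If $\beta_i(u)=0$ for all $i$, then $h+\sum_j\delta_j\gamma_j$ is a convex minorant of $h+f$ that equals $h+f$ at $u$. If $\beta_i(u)>0$, then $u\in U_i$. By (3.5) and Lemma 3.1(ii), the function
$$
(h-\eta_i|\ell_i|)+\sum_{j\ne i}\delta_j\gamma_j
$$
is a minorant of $h+f$ that equals $h+f$ at $u$. It is convex on $U_i$ by c). Lemma 2.2, applied on each line, proves a). ∎

Now we show that $f$ is represented by a pair of bounded sets.

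**Proposition 3.1** *There are $A,B\in\mathcal B(Z)$ with $h_A-h_B=f$, such that $h_A$ and $h_B$ are bounded above by a constant multiple of $\mu$.*

*Proof.* Put
$$
g_i=(1+t_i)a+(1-t_i)b+2p_ir-|c_i|^2\rho,\qquad
h=\sup_i\,(g_i+\eta_i|\ell_i|).
$$
Since $0<t_i\le1$, the function $h$ is sublinear and weak\* lower semicontinuous, and $|h|$ is bounded by a constant multiple of $\mu$. So $h=h_B$ for some $B\in\mathcal B(Z)$. We verify condition b) of Theorem 3.1.

Let $u\in U_i$ and $\ell_i(u)=0$. By homogeneity we may assume $\rho(u)=1$, so that $r(u)=p_i$. Put $t=(a(u)-b(u))/2$ and $c=(p_i,t)$. By (3.1) and $\gamma_i(u)<0$,
$$
t_i-\eta_i<-b(u)\le t\le a(u)<t_i+\eta_i .
$$
Hence $|c-c_i|<\eta_i$. For every $j$,
$$
g_j(u)=a(u)+b(u)+|c|^2-|c-c_j|^2 .
$$
For $j\ne i$ put $d=|c_i-c_j|$. By (3.3), $d\ge2\eta_i+\eta_j$, and so
$$
g_i(u)-g_j(u)=d^2+2(c-c_i)\cdot(c_i-c_j)\ge d^2-2\eta_id\ge\eta_jd\ge\eta_j|p_i-p_j|=\eta_j|\ell_j(u)| .
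$$
Thus $h(u)=g_i(u)$. It follows that for all $\tau\in\mathbb R$,
$$
h(u+\tau q_2)\ge g_i(u+\tau q_2)+\eta_i|\tau|=h(u)+2p_i\tau+\eta_i|\tau|.
$$
This gives b).

By Theorem 3.1, $h+f$ is convex. By Lemma 3.1(i), it is finite, positively homogeneous, weak\* lower semicontinuous, and bounded above by a constant multiple of $\mu$. Hence it equals $h_A$ for some $A\in\mathcal B(Z)$. ∎

**Theorem 3.2** (Nonexistence Theorem) *Assume* (A1)–(A3), *and let $V\in\mathcal V$ be the class of the pair $(A,B)$ of Proposition 3.1. Then $(\mathrm{SP}_V)$ has no minimal solution.*

*Proof.* Suppose that $(C,D)$ is a minimal solution. Then $h_D+f=h_C$, so $h_D$ satisfies a), b) and c) of Theorem 3.1.

*Step 1. Every element of*
$$
\Sigma=\{v\in Z^*\mid\rho(v)=r(v)=0,\ a(v)\le0,\ b(v)\le0\}
$$
*is constant on $D$.*

Suppose that $v\in\Sigma$ is not constant on $D$. Choose $\alpha$ strictly between the infimum and the supremum of $v$ on $D$, and put $D'=\{z\in D\mid\langle v,z\rangle\ge\alpha\}$. Then $D'\in\mathcal B(Z)$ and $D'\subsetneq D$.

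For every $i$ we have $\ell_i(v)=0$ and $\gamma_i(v)\le0$. Hence $U_i+\lambda v\subset U_i$ for $\lambda\ge0$. By Lemma 2.1,
$$
(h_{D'}-\eta_i|\ell_i|)(u)=\inf_{\lambda\ge0}\bigl\{(h_D-\eta_i|\ell_i|)(u+\lambda v)-\lambda\alpha\bigr\}.
$$
By c), the expression in braces is jointly convex in $(u,\lambda)\in U_i\times[0,\infty)$. So its infimum over $\lambda$ is convex on $U_i$, and $h_{D'}$ satisfies c).

By Theorem 3.1 and Lemma 3.1(i), $h_{D'}+f=h_{C'}$ for some $C'\in\mathcal B(Z)$. Since $h_{C'}\le h_D+f=h_C$, we have $C'\subset C$. The feasible pair $(C',D')$ contradicts minimality.

*Step 2. The functional $w$ is constant on $D$.*

By (3.2), $q_3\in\Sigma$, and $u+sq_3\in\Sigma$ for each $u\in N$ and all large $s$. By Step 1, every element of $N$ is constant on $D$. So $N$ annihilates $D-D$. By (A3), $w$ also annihilates $D-D$.

*Step 3. The contradiction.*

Put $u_i=q_1+p_iq_2+t_iw$. By (A1) and (A2),
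$$
\rho(u_i)=1,\qquad \ell_i(u_i)=0,\qquad a(u_i)=t_i,\qquad b(u_i)=-t_i .
$$
Thus $\gamma_i(u_i)=-\eta_i<0$, and b) applies at $u_i$.

Consider the finite convex function $\psi(\tau)=h_D(q_1+\tau q_2)$ on $\mathbb R$. By Step 2, $h_D(u_i+\tau q_2)$ and $\psi(p_i+\tau)$ differ by a constant independent of $\tau$. So b) gives
$$
\psi'_+(p_i)-\psi'_-(p_i)\ge2\eta_i\qquad\text{for every } i.
$$
The $p_i$ are distinct points of $(0,1]$. Therefore
$$
2\sum_i\eta_i\le\psi'_+(1)-\psi'_-(0)<\infty,
$$
contrary to (3.3). ∎

## 4 Characterization Theorems

In this section we first obtain (A1)–(A3) from a failure of weak compactness. We use Eberlein's theorem: *a subset of a Banach space is relatively weakly compact if every sequence in it has a weak cluster point.*

**Lemma 4.1** *Let $M\in\mathcal B(Z)$ be absolutely convex and not weakly compact. Suppose that $M$ is complete or that $Z$ is metrizable. Then there are $e_j,x_k,q_j,w$ satisfying* (A1)–(A3), *with all $e_j$ and $x_k$ in $2M$. If $Z$ is normed, they can be chosen so that $N\cup\{q_1,q_2,q_3\}$ separates the points of $Z$.*

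*Proof.* The span of $M$ is infinite-dimensional. Choose linearly independent $e_1,e_2,e_3\in M$ and biorthogonal functionals $q_1,q_2,q_3\in Z^*$. Put
$$
\pi(z)=z-\sum_{j=1}^3\langle q_j,z\rangle e_j,\qquad M_0=M\cap\bigcap_{j=1}^3\ker q_j .
$$
Since $M$ is bounded and absolutely convex, $\pi(M)$ lies in a multiple of $M_0$. So $M$ lies in the sum of a multiple of $M_0$ and a compact set. As $M$ is weakly closed, $M_0$ is not weakly compact.

We claim that there are a sequence $(z_k)$ in $M_0$, with closed linear span $Y$, a separable metrizable locally convex space $E$, and a continuous linear map $T:Y\to E$, such that $(Tz_k)$ has no weak cluster point in $E$.

If $M_0$ is not complete, then $Z$ is metrizable. Take a Cauchy sequence $(z_k)$ in $M_0$ that does not converge in $Z$. Put $E=Y$ and let $T$ be the identity. A weak cluster point would coincide with the limit of $(z_k)$ in the completion, so there is none.

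If $M_0$ is complete, embed $Z$ in the product of the Banach spaces associated with a defining family of seminorms. The set $M_0$ is closed and convex in this product, hence weakly closed. By Tychonoff's theorem, its image under some coordinate map $T$ is not relatively weakly compact. Eberlein's theorem gives the sequence $(z_k)$, and we let $E$ be the closed linear span of $(Tz_k)$.

This proves the claim. If $Z$ is normed, we use the norm as the only seminorm, so that $T$ is injective in both cases.

Fix a free ultrafilter $\mathcal U$ on the positive integers, and put
$$\xi(y^*)=\lim_{\mathcal U}\langle y^*,Tz_k\rangle\qquad(y^*\in E^*).$$
The linear functional $\xi$ is not evaluation at a point of $E$, since such a point would be a weak cluster point. In particular $\xi\ne0$. Also $\ker\xi$ separates the points of $E$: evaluation at a nonzero point annihilated by $\ker\xi$ would be a nonzero multiple of $\xi$. Since $E\setminus\{0\}$ is a Lindelöf space, some sequence $y_1^*,y_2^*,\dots$ in $\ker\xi$ already separates the points of $E$. Choose also $y_0^*\in E^*$ with $\xi(y_0^*)=1$.

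For $n\ge0$, extend $y_n^*\circ T$ from $Y$ to an element of $Z^*$ and compose it with $\pi$. Call the result $v_n$, and put $w=v_0$. These functionals vanish at $e_1,e_2,e_3$. Keeping $Y$ fixed, pass to a subsequence of $(z_k)$ for which
$$
|\langle w,z_k\rangle-1|\le\tfrac12,\qquad |\langle v_n,z_k\rangle|\le\tfrac1k\quad(1\le n\le k).
$$
Put $x_k=z_k/\langle w,z_k\rangle\in2M$. Then (A1) and (A2) hold, and $v_n\in N$ for $n\ge1$.

Let $z$ be annihilated by $N$. For every $u\in Z^*$ vanishing on $Y$, we have $u\circ\pi\in N$. Hence $\pi(z)\in Y$. Next,
$$\langle y_n^*,T\pi(z)\rangle=\langle v_n,z\rangle=0\qquad(n\ge1),$$
so $T\pi(z)=0$. Thus $\langle w,z\rangle=\langle y_0^*,T\pi(z)\rangle=0$, which is (A3). If $T$ is injective, then $\pi(z)=0$, and the last assertion follows. ∎

**Theorem 4.1** (Characterization Theorem) *Let $M\in\mathcal B(Z)$ be absolutely convex. Suppose that $M$ is complete or that $Z$ is metrizable. The following are equivalent:*

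a) *$M$ is weakly compact;*

b) *for all $A,B\in\mathcal B(Z)$ contained in $M$, there is a minimal pair $(C,D)\sim(A,B)$ with $C\subset A$ and $D\subset B$;*

c) *for all $A,B\in\mathcal B(Z)$ contained in $M$, the class of $(A,B)$ in $\mathcal V$ contains a minimal pair.*

*Proof.* Proposition 2.1 gives a) ⇒ b), and b) ⇒ c) is immediate.

Suppose that a) fails, and take the data of Lemma 4.1. Then $\mu\le8h_M$, so the sets $A,B$ of Proposition 3.1 lie in a multiple of $M$. By Theorem 3.2, their class has no minimal pair. The same is true of the class of $(\varepsilon A,\varepsilon B)$ for every $\varepsilon>0$. For small $\varepsilon$ these two sets lie in $M$, so c) fails. ∎

**Corollary 4.1** *Let $Z$ be quasi-complete or metrizable. Then every class in $\mathcal V$ contains a minimal pair if and only if $Z$ is semi-reflexive. In particular, a normed space has this property if and only if it is a reflexive Banach space, and a Fréchet space has it if and only if it is reflexive.*

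*Proof.* The space $Z$ is semi-reflexive if and only if every bounded closed absolutely convex set is weakly compact [14, IV.5.5]. Every pair in $\mathcal B(Z)^2$ lies in such a set, and in a quasi-complete space these sets are complete. Apply Theorem 4.1. For normed spaces and Fréchet spaces, semi-reflexivity and reflexivity coincide. ∎

We now return to solid pointed cones. When the cone may be chosen, a shorter argument suffices, and the class can be the image of a single set under the embedding $\varphi$.

**Theorem 4.2** *Let $Z$ be a normed space. The following are equivalent:*

a) *$Z$ is reflexive;*

b) *for every solid pointed closed convex cone $L\subset Z$, every class in $\mathcal V_L$ contains a minimal pair;*

c) *for every such cone $L$ and every $P\in\mathcal B(Z)$, the class $\varphi(P)\in\mathcal V_L$ contains a minimal pair.*

*Proof.* Proposition 2.1 gives a) ⇒ b), and b) ⇒ c) is immediate.

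Suppose that $Z$ is not reflexive. Apply Lemma 4.1 to its closed unit ball, and define $a,b$ as in Section 3. Put $\kappa=2\|q_3\|$ and
$$
\Omega=\{u\in Z^*\mid a(u)+b(u)\le0,\ \|u\|\le\kappa\langle u,e_3\rangle\},
$$
$$
L=\{z\in Z\mid\langle u,z\rangle\le0\text{ for all }u\in\Omega\}.
$$
The set $\Omega$ is a weak\* closed convex cone, so $L^\circ=\Omega$. The cone $L$ contains the ball with center $-e_3$ and radius $1/\kappa$, so it is solid.

Let $u\in N+\operatorname{span}\{q_1,q_2\}$ and $\lambda\in\mathbb R$. By (A1), (A2) and (3.2), for all large $s$ we have
$$
u+\lambda w+sq_3\in\Omega,\qquad a(u+\lambda w+sq_3)=\lambda. \tag{4.1}
$$
Hence the span of $\Omega$ contains $N\cup\{q_1,q_2,q_3\}$. It therefore separates points, and $L$ is pointed.

By (3.1), $a=-b$ on $\Omega$. Since $a$ and $b$ are both sublinear, $a$ is additive on $\Omega$.

Let $P$ be the closed convex hull of $\{x_k-e_3/k\mid k\ge1\}$, so that $h_P=a$. Suppose that $(C,D)$ is a minimal pair in $\varphi(P)$. Then $h_C=h_D+a$ on $\Omega$. For $v\in\Omega$ and $\alpha<h_D(v)$, put
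$$
C'=\{z\in C\mid\langle v,z\rangle\ge\alpha+a(v)\},\qquad D'=\{z\in D\mid\langle v,z\rangle\ge\alpha\}.
$$
By Lemma 2.1 and the additivity of $a$, we have $h_{C'}=h_{D'}+a$ on $\Omega$. Minimality gives $(C',D')=(C,D)$. Letting $\alpha\uparrow h_D(v)$, we see that $v$ is constant on both $C$ and $D$.

Consequently any $z\in C-D$ satisfies $\langle v,z\rangle=a(v)$ for all $v\in\Omega$. By (4.1), this implies $\langle q_3,z\rangle=0$, then $\langle u,z\rangle=0$ for all $u\in N$, and $\langle w,z\rangle=1$. This contradicts (A3), so c) fails. ∎

In Theorem 4.2 the cone for which existence fails is constructed from the space. We do not decide the question for a prescribed cone $L\ne\{0\}$, and we do not treat the different notion of $0$-minimality for unbounded sets studied in [5]. We also do not know whether Corollary 4.1 holds for locally convex spaces that are neither quasi-complete nor metrizable.
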